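# RELAXATION CANNOT COMPENSATE FOR LONG STEPS IN ACCRETIVE VARIATIONAL INEQUALITIES IN $L^p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

Aoyama, Iiduka, and Takahashi solved variational inequalities for an $\alpha$-inverse strongly accretive operator $A$ by the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q_C(x_n-\lambda_nAx_n)$, under an upper bound on $\lambda_n$. Without a constraint, they needed to bound only $(1-\alpha_n)\lambda_n$. We show that a bound on $\lambda_n$ itself is unavoidable. For each $p\in(1,\infty)\setminus\{2\}$, we construct a linear strongly accretive problem in a finite-dimensional $\ell_p$ space, together with a relatively open set of starting points, on which no choice of $\alpha_n\in[0,1]$ brings the iterates near the solution. This holds whenever all $\lambda_n\ge c_0\bigl(\frac{p+2}{p-2}\bigr)^8\alpha$, where $c_0$ is an absolute constant. In a Hilbert space, by contrast, every constant step can be compensated by relaxation.

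## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$. Let $C$ be a closed convex set admitting a sunny nonexpansive retraction $Q_C:E\to C$, and let $A:C\to E$ be *$\alpha$-inverse strongly accretive*, that is,
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C),$$
where $\alpha>0$. Aoyama, Iiduka, and Takahashi [1] introduced the problem of finding a point of
$$S(C,A)=\{u\in C:\langle Au,J(v-u)\rangle\ge0\text{ for all }v\in C\},$$
and studied the iteration
$$x_1\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q_C(x_n-\lambda_nAx_n).\tag{1.1}$$
We call $\lambda_n>0$ the *step*, $\alpha_n\in[0,1]$ the *relaxation parameter*, and $r_n=(1-\alpha_n)\lambda_n$ the *effective step*. Their Theorems 3.1 and 4.1 can be stated together as follows.

**Theorem 1.1** (Aoyama et al. [1]). *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$, and let $S(C,A)\neq\emptyset$. The sequence (1.1) converges weakly to a point of $S(C,A)$ in each of the following cases:*

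(i) *$0<a\le\lambda_n\le\alpha/K^2$ and $0<b\le\alpha_n\le c<1$;*

(ii) *$C=E$ and $0<s\le r_n\le t<\alpha/K^2$.*

In (ii), a long step is harmless if $\alpha_n$ is close to $1$. No such trade is offered in (i). The later Banach space results known to us, such as those of López et al. [10], also keep $\lambda_n$ in a range where $I-\lambda_nA$ is nonexpansive. In Hilbert spaces more is known.

**Theorem 1.2** (see Iiduka et al. [8]). *Let $E$ be a Hilbert space and let $S(C,A)\ne\emptyset$. If $0\le b\le\alpha_n\le c<1$ and $0<a\le\lambda_n\le d<2(1+b)\alpha$, then (1.1) converges weakly to a point of $S(C,A)$.*

The limiting value $4\alpha$ also appears in forward-backward splitting; see Giselsson [7]. Moreover, for a continuously differentiable strongly monotone operator on a Euclidean space, Fukushima [6] showed that $Q_C(x-\lambda Ax)-x$ is a descent direction of a gap function for *every* $\lambda>0$. These facts suggest the following question.

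**Problem 1.3.** In the setting of Theorem 1.1, let $\lambda_n=\lambda$ be an arbitrary positive constant. Does the condition on $r_n$ in (ii) suffice when $C\neq E$? If not, does some other choice of $\{\alpha_n\}$ give convergence to a solution?

Our main result, Theorem 3.1, answers both questions negatively in every infinite-dimensional $L^p$ space with $2<p<\infty$. These are the principal non-Hilbert examples in [1], and their constants $K$ can be arbitrarily close to $1$. The construction also works for $1<p<2$. One problem defeats all sequences $\{\alpha_n\}$ at once, including those chosen by a line search and those tending to $1$.

The construction uses the translates of $y(s)=\cos s+\delta\sin3s$. They form a closed curve in $C$, and long steps are retracted onto this curve. The integral $\int y\,|y'|^{p-2}y'$ vanishes for $p=2$, but not for $p\ne2$ and small $\delta\neq0$. This shifts the retracted point along the curve and pushes the iterates away from the solution. The behavior resembles the cycling of best responses in Shapley's example [14], although the mechanism here is the duality mapping.

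For comparison, Section 4 extends Theorem 1.2, for $b>0$, to the spaces of Theorem 1.1, and verifies that Problem 1.3 has a positive answer in Hilbert spaces. Section 5 gives the resulting bounds for the largest usable step and a consequence for gap functions.

## 2. Preliminaries

A retraction $Q:E\to C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for $x\in E$ and $t\ge0$. An operator $A$ is *strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge h\|x-y\|^2$ for some $h>0$ and all $x,y$. We write $F(T)$ for the fixed point set of $T$. We use the following known results.

**Lemma 2.1** ([12]; see [1, Lemmas 2.6 and 2.7]). *A retraction $Q$ of a smooth space $E$ onto a closed convex set $C$ is sunny and nonexpansive if and only if, for every $x\in E$, the point $x_0=Qx$ satisfies*
$$\langle x-x_0,J(v-x_0)\rangle\le0\qquad(v\in C).\tag{2.1}$$
*In that case $Qx$ is the only point $x_0\in C$ satisfying (2.1), and $F(Q(I-\lambda A))=S(C,A)$ for every accretive $A:C\to E$ and every $\lambda>0$.*

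**Lemma 2.2** (Bruck [4]; Kitahara and Takahashi [9]). *Let $E$ be uniformly convex and uniformly smooth, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $E$ with a common fixed point. Then $\bigcap_kF(T_k)=F(\sum_k2^{-k}T_k)$, and this set is a sunny nonexpansive retract of $E$.*

**Theorem 2.3** (Browder [3]; Reich [13]). *Let $C$ be a closed convex subset of a uniformly convex space.*

(i) *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup z$, and $x_n-Tx_n\to0$, then $Tz=z$.*

(ii) *Suppose that the norm is Fréchet differentiable, that $T_n:C\to C$ are nonexpansive with a common fixed point, and that $x_{n+1}=T_nx_n$. Then at most one weak cluster point of $\{x_n\}$ lies in $\bigcap_nF(T_n)$.*

For $1<p<\infty$, put $j(t)=|t|^{p-1}\operatorname{sgn}t$. This function is odd, increasing, and multiplicative. We realize $\ell_p^N$ as the real functions on an $N$-point set $Z$, with $\|x\|^p=N^{-1}\sum_{s\in Z}|x(s)|^p$. Then $\langle x,Jv\rangle$ has the sign of $\sum_sx(s)j(v(s))$.

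The role of two-coordinate constraints in $\ell_p$ is classical; see Davis and Enflo [5]. We prove the statement that we need.

**Lemma 2.4.** *Every nonempty intersection of half-spaces of the form $\{v:av(s)+bv(t)\le c\}$, with $s\ne t$ and $(a,b)\ne(0,0)$, is a sunny nonexpansive retract of $\ell_p^N$.*

*Proof.* Consider one half-space. Retract each exterior point $x$ to a boundary point $x_0$ by subtracting a positive multiple of $j(a)\mathbf 1_{\{s\}}+j(b)\mathbf 1_{\{t\}}$. If $v$ is in the half-space and $u=v-x_0$, then $au(s)\le-bu(t)$. Hence
$$j(a)j(u(s))+j(b)j(u(t))\le0,$$
which is (2.1). Thus each half-space is a nonexpansive retract. By the Lindelöf property, the given intersection equals a countable subintersection, and Lemma 2.2 applies. □

The constant $K$ of a 2-uniformly smooth space is the least number such that
$$\tfrac12(\|x+v\|^2+\|x-v\|^2)\le\|x\|^2+K^2\|v\|^2\qquad(x,v\in E).$$
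In $L^p$ with $2\le p<\infty$, one has $K^2\le p-1$ [2]. The following consequence of smoothness is standard.

**Lemma 2.5.** *Let $E$ be 2-uniformly smooth with constant $K$, and put $\Phi=\frac12\|\cdot\|^2$. Then*
$$\Phi(x)\ge\Phi(y)+\langle x-y,Jy\rangle+\frac{1}{2K^2}\|Jx-Jy\|^2\qquad(x,y\in E).\tag{2.2}$$

*Proof.* The continuous function $t\mapsto\|x+tv\|^2-K^2t^2\|v\|^2$ is midpoint concave, hence concave. Together with the convexity of $\Phi$, this gives
$$\Phi(y)+\langle x+v-y,Jy\rangle\le\Phi(x+v)\le\Phi(x)+\langle v,Jx\rangle+\tfrac12K^2\|v\|^2.$$
Optimizing over $v$ proves (2.2). □

## 3. Nonconvergence theorem

**Theorem 3.1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $1<p<\infty$, $p\ne2$, and put*
$$\Lambda_p=c_0\Bigl(\frac{p+2}{p-2}\Bigr)^8.$$
*Then there exist an integer $N$, a compact convex sunny nonexpansive retract $C$ of $\ell_p^N$, a linear operator $A$ on $\ell_p^N$, numbers $\alpha,\varepsilon_0>0$, and an open set $U\subset\ell_p^N$ such that:*

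(i) *$A$ is strongly accretive and $\alpha$-inverse strongly accretive, and $S(C,A)=\{0\}$;*

(ii) *$U\cap C\ne\emptyset$, and $\|x\|\ge\varepsilon_0$ for all $x\in U$;*

(iii) *whenever $x\in U$, $\lambda\ge\Lambda_p\alpha$, $\rho\in[0,1]$, and $\|e\|<\varepsilon_0$,*
$$(1-\rho)x+\rho\bigl(Q_C(x-\lambda Ax)+e\bigr)\in U.\tag{3.1}$$

*In particular, if $x_1\in U\cap C$ and all $\lambda_n\ge\Lambda_p\alpha$, then (1.1) satisfies $\inf_n\|x_n\|\ge\varepsilon_0$ for every sequence $\{\alpha_n\}\subset[0,1]$.*

*Proof.* We use two absolute constants: $R\ge2$, which is specified in Step 5, and $\varepsilon>0$, which is sufficiently small in terms of $R$. The constants implied by $O(\cdot)$ depend at most on $R$. In particular, they do not depend on $p$. Put
$$\theta=\frac{p-2}{p+2},\qquad\delta=\varepsilon\theta,\qquad\kappa=\delta\theta.$$
Then
$$0<\kappa\le|\delta|\le\varepsilon,\qquad\delta^2=\varepsilon\kappa.\tag{3.2}$$
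A function $f$ on $\mathbb R$ is called *antiperiodic* if $f(s+\pi)=-f(s)$.

**Step 1: the profile.** Let
$$y(s)=\cos s+\delta\sin3s,\qquad y_\phi(s)=y(s+\phi).$$
The function $y'$ is antiperiodic and $C^1$-close to $-\sin s$. Its zero set is therefore $s_0+\pi\mathbb Z$ with $s_0=O(\delta)$. It is negative on $(s_0,s_0+\pi)$, and $y(s_0)=\max|y|$.

We first show that, for every $\tau$,
$$\frac{y_\tau-y}{y'}\quad\text{is nonincreasing on }(s_0,s_0+\pi).\tag{3.3}$$
We may assume $|\tau|\le\pi$. The derivative of the quotient has the sign of
$$W(s,\tau)=\bigl(y'(s+\tau)-y'(s)\bigr)y'(s)-\bigl(y(s+\tau)-y(s)\bigr)y''(s).$$
Both $W$ and $\partial_\tau W$ vanish at $\tau=0$, and $\partial_\tau^2W=-\cos\tau+O(\delta)$. Hence $W=\cos\tau-1+O(\delta\tau^2)\le0$, which proves (3.3).

Next, let $\int$ denote the mean over $[0,2\pi]$. By Hölder's inequality,
$$-\int j(y')\sin s=\int|y'|^p+O(\delta)\int|y'|^{p-1}\ge\Bigl(\int|y'|+O(\delta)\Bigr)\int|y'|^{p-1}.$$
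Since $\int|y'|=2/\pi+O(\delta)$, the continuous function
$$g=j(y')\Big/\int j(y')\sin s$$
satisfies $\int|g|\le2$. We claim that
$$\begin{aligned}
\int g\sin s&=1,&\int g\cos s&=9\kappa+O(\delta^2),\\
\int g\sin3s&=-\theta+O(\delta),&\int g\cos3s&=O(\delta).
\end{aligned}\tag{3.4}$$
The derivatives of the periodic $C^1$ functions $|y'|^p$, $|y'|^{p+2}$, and $y''y'|y'|^p$ have mean zero. Thus
$$\int gy''=0,\qquad\int gy''(y')^2=0,\qquad\int g\bigl[y'''(y')^2+(p+1)(y'')^2y'\bigr]=0.\tag{3.5}$$
Up to $O(\delta)$, the functions $y',y'',y'''$ equal $-\sin s,-\cos s,\sin s$. Since $\cos3s=\cos s\,(1-4\sin^2s)$, the first two identities give $\int g\cos3s=O(\delta)$. The third, divided by $p+2$, gives
$$\int g\sin^3s=\frac{p+1}{p+2}+O(\delta).$$
Since $\sin3s=3\sin s-4\sin^3s$, we obtain $\int g\sin3s=-\theta+O(\delta)$. Finally, the first identity in (3.5) says exactly that $\int g\cos s=-9\delta\int g\sin3s$. This proves (3.4).

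**Step 2: the set and the operator.** Let $Z=\{2\pi k/N:0\le k<N\}$, regarded as a subgroup of $\mathbb R/2\pi\mathbb Z$, and write
$$[f]_\phi=\frac1N\sum_{s\in Z}f(s+\phi).$$
Choose an odd $N\ge2\pi/\delta^2$ so large that replacing $\int$ by $[\,\cdot\,]_\phi$ changes each of the four means in (3.4) by at most $\delta^2$, for every $\phi$. This is possible by uniform continuity. We regard $2\pi$-periodic functions as elements of $\ell_p^N$ by restricting them to $Z$.

For $\phi\in\mathbb R$, let $Z_\phi=\{s\in Z:y_\phi'(s)\ne0\}$. For $s\in Z_\phi$, let $\sigma_\phi(s)$ be the point of $(s_0,s_0+\pi)$ congruent to $s+\phi$ modulo $\pi$, and put
$$q_{v,\phi}(s)=\frac{v(s)-y_\phi(s)}{y_\phi'(s)}\qquad(v\in\ell_p^N).$$
Define $C$ to be the set of all $v\in\ell_p^N$ such that $|v(s)|\le y(s_0)$ for all $s\in Z$ and
$$q_{v,\phi}(s)\ge q_{v,\phi}(t)\quad\text{whenever }\phi\in\mathbb R,\ s,t\in Z_\phi,\ \sigma_\phi(s)<\sigma_\phi(t).\tag{3.6}$$
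The quotient in (3.3) is $\pi$-periodic, so (3.3) shows that $C$ contains every translate of $y$. It therefore contains $0=(y+y_\pi)/2$. By Lemma 2.4, the compact convex set $C$ is a sunny nonexpansive retract of $\ell_p^N$.

Choose a multiple $h$ of $2\pi/N$ with $\delta^2\le h\le2\delta^2$, and define
$$(Ax)(s)=\frac{x(s)-x(s+h)}h+hx(s).\tag{3.7}$$
Translation by $h$ is an isometry of $\ell_p^N$. Hence $\langle Ax,Jx\rangle\ge h\|x\|^2$ and $\|A\|\le3/h$, so $A$ is $\alpha$-inverse strongly accretive with $\alpha=h^3/9$. Clearly $0\in S(C,A)$. If $u\in S(C,A)$, then testing with $v=0$ gives $\langle Au,Ju\rangle\le0$, so $u=0$. This proves (i).

We take $c_0=9\varepsilon^{-8}$. Then $\lambda\ge\Lambda_p\alpha$ implies
$$\lambda\ge\delta^{-2}.\tag{3.8}$$

**Step 3: the set $U$.** For $z,\zeta\in\mathbb C$, put
$$X(z,\zeta)(s)=\operatorname{Re}(ze^{is})+\delta\operatorname{Im}(\zeta e^{3is}).$$
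Then $y_\phi=X(e^{i\phi},e^{3i\phi})$. Formula (3.7) also acts on functions on $\mathbb R$, compatibly with restriction to $Z$, and
$$-AX(z,\zeta)=X(a_1z,a_3\zeta),\qquad a_k=\frac{e^{ikh}-1}h-h=ik+O(\delta^2)\quad(k=1,3).\tag{3.9}$$
For $z\ne0$, define
$$G(z,\zeta)=|z|+\kappa\operatorname{Im}\frac{\zeta\bar z^{\,3}}{|z|^3},\qquad V(z,\zeta)=\Bigl|\zeta+\frac{z^3}{3|z|^2}\Bigr|,$$
and let
$$\Omega=\{(z,\zeta):z\ne0,\ G(z,\zeta)\ge2\kappa,\ V(z,\zeta)\le RG(z,\zeta)\}.$$
Both $G$ and $V$ are positively homogeneous of degree one and invariant under $(z,\zeta)\mapsto(e^{i\psi}z,e^{3i\psi}\zeta)$. At $(e^{i\phi},e^{3i\phi})$ we have $G=1$ and $V=4/3$, so these points lie in $\Omega$.

Write a point of $\Omega$ as
$$z=re^{i\psi},\qquad\zeta=rue^{3i\psi},\qquad r>0,\quad u\in\mathbb C.\tag{3.10}$$
Then $G=r(1+\kappa\operatorname{Im}u)$ and $V=r|u+\frac13|$. Thus $|u|\le\frac13+R+R\kappa|u|$. Taking $R\varepsilon\le1/4$, we obtain
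$$|u|\le2R,\qquad r\ge\kappa.\tag{3.11}$$

Since $N$ is odd, the points of $Z$ are distinct modulo $\pi$. We can therefore fix a linear map extending each $\xi\in\ell_p^N$ to a smooth antiperiodic function, still denoted by $\xi$. Choose $\varepsilon_0\in(0,\kappa/4]$ so that $\xi$ and $A\xi$ have $C^1$ norm at most $\kappa\delta^2$ whenever $\|\xi\|<\varepsilon_0$. Put
$$U=\{X(z,\zeta)+\xi:(z,\zeta)\in\Omega,\ \|\xi\|<\varepsilon_0\}.$$
This set is open and contains $y$. The average of $X(z,\zeta)(s)e^{-is}$ over $Z$ is $z/2$, so $\|X(z,\zeta)\|\ge\kappa/2$ on $\Omega$. This proves (ii).

**Step 4: computation of the retraction.** Let $x=X(z,\zeta)+\xi\in U$, use the notation (3.10), and assume (3.8). We claim that
$$Q_C(x-\lambda Ax)=y_\phi,\qquad\phi=\psi+\frac\pi2-\eta,\tag{3.12}$$
for some real $\eta$ with
$$|\eta-\kappa(9+3\operatorname{Re}u)|\le\kappa.\tag{3.13}$$

For any $\eta$ in the interval (3.13), define $\phi$ as in (3.12) and consider the antiperiodic function
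$$\nu(s)=\frac{1}{\lambda r}(x-\lambda Ax-y_\phi)(s-\phi).$$
The contributions of $x/(\lambda r)$ and $A\xi/r$ are $O(\delta^2)$ in $C^1$. Also,
$$X(z,\zeta)(s-\phi)=rX(-ie^{i\eta},iue^{3i\eta})(s).$$
Using (3.9), and then $\eta=O(\kappa)$ and (3.2), we obtain, with errors measured in $C^1$,
$$\begin{aligned}
\nu&=X(e^{i\eta},-3ue^{3i\eta})-\frac y{\lambda r}+O(\delta^2)\\
&=\cos s-\eta\sin s-3\delta(\operatorname{Re}u\,\sin3s+\operatorname{Im}u\,\cos3s)-\frac y{\lambda r}+O(\delta^2).
\end{aligned}\tag{3.14}$$
Here $1/(\lambda r)\le\delta^2/\kappa=\varepsilon$. By (3.4) and the choice of $N$, we have $[gy]_\phi=8\kappa+O(\delta^2)$, and hence
$$[g\nu]_\phi=\kappa(9+3\operatorname{Re}u)-\eta+O(\varepsilon\kappa).$$
The left side is continuous in $\eta$ and has opposite signs at the endpoints of (3.13). Fix an $\eta$ at which it vanishes. Then the numbers $\mu(s)=\nu(s+\phi)j(y'_\phi(s))$ satisfy
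$$\sum_{s\in Z_\phi}\mu(s)=0.\tag{3.15}$$

By (3.14), $\nu=\cos s+O(\varepsilon)$ in $C^1$. So there is $s_1\in(s_0,s_0+\pi)$ such that $\nu>0$ on $[s_0,s_1)$ and $\nu<0$ on $(s_1,s_0+\pi]$. Since $\nu j(y')$ is $\pi$-periodic, $\mu(s)$ has the sign of $\sigma_\phi(s)-s_1$.

Let $v\in C$. By (3.6), there is a number $\tau$ such that $j(q_{v,\phi}(s))\ge\tau$ when $\sigma_\phi(s)<s_1$, and $j(q_{v,\phi}(s))\le\tau$ when $\sigma_\phi(s)>s_1$. By (3.15),
$$\sum_{s\in Z_\phi}\nu(s+\phi)\,j\bigl(v(s)-y_\phi(s)\bigr)=\sum_{s\in Z_\phi}\mu(s)\bigl(j(q_{v,\phi}(s))-\tau\bigr)\le0.$$
If $s\in Z\setminus Z_\phi$, then $y_\phi(s)=\pm y(s_0)$, and $\nu(s+\phi)$ has the same sign as $y_\phi(s)$. Since $|v(s)|\le y(s_0)$, the term $\nu(s+\phi)j(v(s)-y_\phi(s))$ is again nonpositive. Therefore
$$\langle x-\lambda Ax-y_\phi,J(v-y_\phi)\rangle\le0\qquad(v\in C),$$
and Lemma 2.1 proves (3.12).

**Step 5: invariance.** By (3.12), the point in (3.1) equals $X(z',\zeta')+(1-\rho)\xi+\rho e$, where
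$$(z',\zeta')=(1-\rho)(z,\zeta)+\rho(e^{i\phi},e^{3i\phi}).$$
Since $\|(1-\rho)\xi+\rho e\|<\varepsilon_0$, it remains to show that $(z',\zeta')\in\Omega$. The case $\rho=1$ was treated in Step 3. Let $\rho<1$. By rotation invariance, we may take $\psi=0$. Then
$$(z',\zeta')=(1-\rho)r\,(1+tw,\ u+tw^3),\qquad w=ie^{-i\eta},\quad t=\frac\rho{(1-\rho)r}.\tag{3.16}$$
Put $\omega=u+\frac13$. By (3.13),
$$7\kappa\le\eta-3\kappa\operatorname{Re}\omega\le9\kappa,\qquad w=i+\eta+O(\kappa^2),\qquad w^3=-i-3\eta+O(\kappa^2).\tag{3.17}$$
For small $\varepsilon$ we have $|\sin\eta|\le1/2$, and hence $|1+tw|\ge(1+t)/2$ for all $t\ge0$. In particular, $z'\ne0$.

Write $G(t)$ and $V(t)$ for the values of $G$ and $V$ at $(1+tw,u+tw^3)$, and put $m(t)=t^2/(1+t)$. We shall prove that, for all $t\ge0$,
$$V(t)\le V(0)+M\bigl(\kappa t+m(t)\bigr),\tag{3.18}$$
$$G(t)\ge G(0)+2\kappa t+\tfrac14m(t),\tag{3.19}$$
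where $M\geq1$ is an absolute constant **independent of $R$**. We use the following fact: if $|f'|,|f''|\le B$ on $[0,\infty)$, then
$$|f(t)-f(0)-tf'(0)|\le\min\{Bt^2/2,\,2Bt\}\le4Bm(t).\tag{3.20}$$

To prove (3.18), write $V(t)=|f(t)|$, where
$$f(t)=u+tw^3+\frac{(1+tw)^3}{3|1+tw|^2}.$$
The function $z^3/|z|^2$ is smooth away from $0$ and homogeneous of degree one, and $|1+tw|\ge1/2$. Thus $|f'|$ and $|f''|$ are bounded by an absolute constant $B$, which does not depend on $u$ or $R$. Moreover, $f(0)=\omega$ and
$$f'(0)=w^3+\tfrac13\operatorname{Re}w+i\operatorname{Im}w=-\tfrac83\eta+O(\kappa^2).$$
By (3.17), $|f'(0)+8\kappa\operatorname{Re}\omega|\le25\kappa$ for small $\varepsilon$. For $t\le1$, we have $|\omega-8\kappa t\operatorname{Re}\omega|\le|\omega|$, so (3.20) gives
$$V(t)\le V(0)+25\kappa t+4Bm(t).$$
For $t\ge1$, we have $V(t)\le V(0)+Bt\le V(0)+2Bm(t)$. This proves (3.18) with $M=\max\{25,4B\}$. We now specify $R=4M$.

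To prove (3.19), write $G(t)=|1+tw|+\kappa\gamma(t)$, where
$$\gamma(t)=\operatorname{Im}\Bigl[(u+tw^3)\frac{(1+t\bar w)^3}{|1+tw|^3}\Bigr].$$
By homogeneity, the $k$th derivative of the fraction is $O((1+t)^{-k})$ for $k=0,1,2$. Hence $\gamma'$ and $\gamma''$ are $O(1)$. Also,
$$\gamma'(0)=\operatorname{Im}w^3-3\operatorname{Im}w\operatorname{Re}u=-3\operatorname{Re}\omega+O(\kappa^2),$$
and
$$|1+tw|-1-t\sin\eta=\frac{t^2\cos^2\eta}{|1+tw|+1+t\sin\eta}\ge\tfrac38m(t).$$
Applying (3.20) to $\gamma$, we obtain
$$G(t)-G(0)\ge t\bigl(\eta-3\kappa\operatorname{Re}\omega+O(\kappa^2)\bigr)+\bigl(\tfrac38+O(\kappa)\bigr)m(t).$$
For small $\varepsilon$, this and (3.17) prove (3.19).

Since $V(0)\le RG(0)$ and $R=4M$, inequalities (3.18) and (3.19) give $V(t)\le RG(t)$. By (3.16) and homogeneity, $V(z',\zeta')\le RG(z',\zeta')$ and
$$G(z',\zeta')=(1-\rho)rG(t)\ge(1-\rho)G(z,\zeta)+2\kappa\rho\ge2\kappa.$$
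Thus $(z',\zeta')\in\Omega$, which proves (iii). The last assertion follows by induction, with $\rho=1-\alpha_n$ and $e=0$. □

## 4. Weak convergence theorems

We next show that relaxation does permit steps up to, but not including, four times the bound in Theorem 1.1(i).

**Theorem 4.1.** *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$, and let $C$ be a closed convex sunny nonexpansive retract of $E$. Let $A:C\to E$ be $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. If*
$$0<b\le\alpha_n\le c<1,\qquad0<a\le\lambda_n\le d<\frac{2(1+b)\alpha}{K^2},$$
*then (1.1) converges weakly to a point of $S(C,A)$.*

*Proof.* Choose $\rho\in(1-b,1]$ with $d\le2(2-\rho)\alpha/K^2$, and put
$$T_\lambda=(1-\rho)I+\rho Q_C(I-\lambda A)\qquad(0<\lambda\le d).$$
We claim that $T_\lambda$ is nonexpansive. Take two points of $C$. Let $x$ be their difference, and let $f,y,z$ be the differences of their images under $A$, $Q_C(I-\lambda A)$, and $T_\lambda$, respectively. Put $\Delta=\|Jx-Jy\|$. Two applications of (2.1) give $\langle x-\lambda f-y,Jy\rangle\ge0$. Hence
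$$\langle x-y,Jy\rangle\ge\lambda\langle f,Jy\rangle\ge\lambda(\alpha\|f\|^2-\Delta\|f\|)\ge-\frac{\lambda\Delta^2}{4\alpha}.$$
Since $z=(1-\rho)x+\rho y$, inequality (2.2) for the pairs $(x,z)$ and $(y,z)$ gives
$$(1-\rho)\Phi(x)+\rho\Phi(y)-\Phi(z)\ge\frac{(1-\rho)\|Jx-Jz\|^2+\rho\|Jy-Jz\|^2}{2K^2}\ge\frac{\rho(1-\rho)\Delta^2}{2K^2}.$$
Adding $\rho$ times (2.2) for $(x,y)$, we obtain
$$\Phi(x)-\Phi(z)\ge\rho\Delta^2\Bigl(\frac{2-\rho}{2K^2}-\frac\lambda{4\alpha}\Bigr)\ge0,$$
which proves the claim.

The rest follows the argument of [1]. We have $F(T_\lambda)=S(C,A)$ and
$$x_{n+1}=(1-\tau_n)x_n+\tau_nT_{\lambda_n}x_n,$$
where $\tau_n=(1-\alpha_n)/\rho$ stays in a compact subset of $(0,1)$. So $\|x_n-u\|$ is nonincreasing for $u\in S(C,A)$, and uniform convexity gives $x_n-T_{\lambda_n}x_n\to0$. Given a weakly convergent subsequence, pass to a further subsequence along which $\lambda_n\to\lambda\in[a,d]$. Since $\{Ax_n\}$ is bounded, $x_n-T_\lambda x_n\to0$ along it. By Theorem 2.3(i), every weak cluster point lies in $S(C,A)$. By Theorem 2.3(ii), there is only one. □

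In a Hilbert space, the phenomenon of Theorem 3.1 cannot occur. The proof below uses Fukushima's gap function [6] plus a squared distance. It is a discrete form of a Lyapunov argument used for continuous projection dynamics; see [15], and also [11].

**Theorem 4.2.** *Let $C$ be a closed convex subset of a Hilbert space $H$, and let $A:C\to H$ be $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. Let $\lambda_n=\lambda>0$ be constant and let $\alpha_n\in[0,1]$. If $0<s\le(1-\alpha_n)\lambda\le t<2\alpha$, then (1.1) converges weakly to a point of $S(C,A)$.*

*Proof.* For $x\in C$, put
$$y=Q_C(x-\lambda Ax),\qquad d=y-x,\qquad\nu=-\lambda Ax-d,\qquad\Gamma(x)=(\nu,d)+\tfrac12\|d\|^2.$$
By (2.1), $(\nu,v-y)\le0$ for $v\in C$. In particular, $(\nu,d)\ge0$.

Let $x=x_n$, $\rho=1-\alpha_n$, and $\beta=\alpha/\lambda$, and use primes for the quantities at $x'=x+\rho d$. The vector $e=\lambda(Ax'-Ax)$ satisfies $\rho(e,d)\ge\beta\|e\|^2$. Since $0<\rho<2\beta$, we have $\|d-e\|\le\|d\|$. Using $\nu'=\nu+d-e-d'$ and $d'=y'-y+(1-\rho)d$, we get
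$$\Gamma(x')=(\nu+d-e,d')-\tfrac12\|d'\|^2\le(\nu,d')+\tfrac12\|d-e\|^2\le\Gamma(x)-\rho(\nu,d).$$
For $u\in S(C,A)$ and $f=\lambda(Ax-Au)$, we also have
$$(d,x-u)=-\lambda(Ax,x-u)+(\nu,d)+(\nu,u-y)\le-\beta\|f\|^2+(\nu,d),$$
$$\lambda(Au,d)=-\|d\|^2-(\nu,d)-(f,d)\le\tfrac12(\|f\|^2-\|d\|^2).$$
By these three estimates, the nonnegative function
$$L_u(x)=\tfrac12\|x-u\|^2+\Gamma(x)+2\alpha(Au,x-u)$$
satisfies $L_u(x')\le L_u(x)-\rho(\beta-\rho/2)\|d\|^2$. Hence $\{x_n\}$ is bounded, $L_u(x_n)$ converges, and $d_n\to0$.

For $v\in C$, we have $(\lambda Ax_n+d_n,v-y_n)\ge0$. Since $A$ is monotone and Lipschitz, every weak cluster point $z$ satisfies $(Av,v-z)\ge0$. Replacing $v$ by $z+\tau(v-z)$ and letting $\tau\downarrow0$ gives $z\in S(C,A)$.

Finally, let $u,v$ be weak cluster points. As both are solutions, $(Au-Av,u-v)\le0$, so $Au=Av$. Thus $L_u(x_n)-L_v(x_n)$ equals $(x_n,v-u)$ plus a constant. Its convergence forces $u=v$. □

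## 5. Applications

We first bound the largest step that relaxation can compensate. For a smooth space $E$, let $\Lambda(E)$ be the supremum of the numbers $\mu>0$ with the following property, where $\sup\emptyset=0$:

> For every closed convex sunny nonexpansive retract $C$, every $\alpha>0$, every $\alpha$-inverse strongly accretive $A:C\to E$ with $S(C,A)\ne\emptyset$, and every $x_1\in C$, there is a sequence $\{\alpha_n\}\subset[0,1]$ for which (1.1), with $\lambda_n=\mu\alpha$, converges weakly to a point of $S(C,A)$.

**Theorem 5.1.** *Let $E$ be an infinite-dimensional real $L^p$ space, $1<p<\infty$. Then $\Lambda(E)=\infty$ if and only if $p=2$. For $p>2$,*
$$\frac4{p-1}\le\Lambda(E)\le c_0\Bigl(\frac{p+2}{p-2}\Bigr)^8,$$
*and the upper bound also holds for $1<p<2$.*

*Proof.* Theorem 4.2 settles the case $p=2$. Theorem 4.1, with $b$ close to $1$, gives the lower bound.

Let $p\ne2$, and take $N,C,A$ from Theorem 3.1. The indicators of $N$ disjoint sets of finite positive measure span an isometric copy of $\ell_p^N$ in $E$. Averaging over these sets is a norm-one projection $P$ onto this copy. By smoothness, $P^*Jv=Jv$ for every $v$ in its range. Hence $Q_CP$ satisfies (2.1) and is the sunny nonexpansive retraction of $E$ onto $C$. The iteration in $E$ is then the same as in $\ell_p^N$, where weak and norm convergence coincide. Theorem 3.1 gives the upper bound. □

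This answers Problem 1.3. Indeed, for $p>2$ and any $r\in(0,\alpha/K^2)$, take $\lambda_n=\Lambda_p\alpha$ and $\alpha_n=1-r/\lambda_n$ in the example. The effective step is $r$, and every hypothesis of Theorem 1.1(i) holds except the upper bound on $\lambda_n$. Since $A$ is strongly accretive and Lipschitz, the example also shows that the bound on $\lambda_n$ in [1, Theorem 4.3] cannot be replaced by a bound on the effective step.

We next show that Fukushima's descent property has no analogue for long steps, whichever merit function is used.

**Theorem 5.2.** *Let $p,C,A,\alpha$ be as in Theorem 3.1, and let $f:C\to\mathbb R$ be lower semicontinuous. Then there is $x\in C\setminus S(C,A)$ such that*
$$f\bigl((1-\rho)x+\rho Q_C(x-\lambda Ax)\bigr)\ge f(x)\qquad\text{for all }\rho\in[0,1],\ \lambda\ge\Lambda_p\alpha.$$

*Proof.* The closure of $U\cap C$ is nonempty, compact, and does not contain $0$. By (3.1) and continuity, it is invariant under all the mappings $(1-\rho)I+\rho Q_C(I-\lambda A)$ in question. Take a minimizer of $f$ on this set. □

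**Remark 5.3.** Uniformly small anchoring or viscosity terms do not help either. Consider
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\bigl[\beta_nv_n+(1-\beta_n)Q_C(x_n-\lambda_nAx_n)\bigr],$$
where $v_n\in C$, $\beta_n\in[0,1]$, $\beta_n\operatorname{diam}C<\varepsilon_0$, and $\lambda_n\ge\Lambda_p\alpha$ for all $n$. This iteration has the form (3.1), so a sequence starting in $U\cap C$ stays there.

**Remark 5.4.** We have not determined the exact value of $\Lambda(L^p)$ for $p\ne2$, and we do not claim that the exponent $8$ is optimal. The upper bound in Theorem 5.1 is at most the absolute constant $5^8c_0$ for all $p\ge3$.
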